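# THE ASYMPTOTIC COST OF FINITE CONVERGENCE FOR LINEARLY CONDITIONED VARIATIONAL INEQUALITIES ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the field evaluations needed to solve exactly a variational inequality on a known compact convex subset of a fixed ball in a Hadamard manifold of dimension $m\ge2$. The field is continuous with norm at most one, and its unique solution is linearly conditioned with modulus $\theta$. In the worst case over sets and fields, the optimal number of evaluations for deterministic methods is asymptotic to $\frac{m-1}{\ln(1+1/m)}\ln\frac1\theta$ as $\theta\to0$. The upper bound uses neither monotonicity nor Lipschitz continuity. The lower bound holds on every such manifold, already for smooth strongly pseudomonotone fields whose Lipschitz constants and moduli are not restricted in advance. For $m\ge31$ and $\theta\le m^{-6}$, randomized methods need at least of order $m^2\ln(1/\theta)/\ln m$ evaluations, even for gradients of smooth strongly convex functions.

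*Mathematics Subject Classification.* 49J40, 90C33, 90C60, 52A35.

*Key words and phrases.* Variational inequalities, Hadamard manifolds, Linear conditioning, Finite convergence, Oracle complexity, Centerpoints.

## 1. Introduction

The study of variational inequalities on Hadamard manifolds goes back to Németh [13]. Nguyen, Thu and An [16] treated strongly pseudomonotone vector fields and carried over the modified projection method of Khanh and Vuong [10]. Suppose that the field is strongly pseudomonotone with modulus $\mu$ and Lipschitz continuous with constant $L$, and that the step sizes stay in a compact subinterval of $(0,2\mu/L^2)$. Their Theorem 4.3 states that a linearly conditioned solution is then reached after finitely many iterations. It does not say how many.

Finite convergence under weak sharpness or linear conditioning has been studied both in linear spaces (see, e.g., [1, 11, 12]) and on manifolds (see, e.g., [3, 15]). The iteration counts in this literature concern particular algorithms and involve their step sizes or the constants of the field. We ask what linear conditioning alone can guarantee when any method is allowed, and whether the other hypotheses of [16, Theorem 4.3] improve that guarantee.

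The closest results on oracle complexity concern approximate solutions. In $\mathbb R^m$, minimizing a Lipschitz convex function to small accuracy $\varepsilon$ takes of order $m\ln(1/\varepsilon)$ evaluations [14]. Basu and Oertel [2] analyzed cutting plane methods based on centerpoints of general measures. Their general lower bound rests on halving, which in our problem would give only the order $m\ln(1/\theta)$. Rusciano [17] proved a centerpoint theorem on Hadamard manifolds and deduced an upper bound for approximate convex minimization. Lower bounds caused by negative curvature appear in [6, 7, 9]. We know of no earlier matching bounds for exact solution in terms of the modulus of linear conditioning.

In this paper, the feasible set is a known compact convex subset of a fixed ball, the field is continuous with norm at most one, and the unique solution is linearly conditioned with modulus $\theta$. We first show that
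$$\frac{m-1}{\ln(1+1/m)}\,\ln\frac1\theta+O(1)\tag{1.1}$$
evaluations suffice, where the bounded term depends only on the ball. Our main result is that no deterministic method improves the leading constant in (1.1), in the worst case over feasible sets. This holds on every Hadamard manifold of dimension $m\ge2$, including $\mathbb R^m$, and for fields satisfying all hypotheses of [16, Theorem 4.3], with $\mu$ and $L$ depending on $\theta$. The constant lies between $m^2-m$ and $m^2-1$, so the dependence on the dimension is quadratic even without curvature. We then show, for $m\ge31$ and $\theta\le m^{-6}$, that randomization and strong monotonicity together can reduce the leading term by at most a factor of order $\ln m$.

## 2. Preliminaries

This section fixes the notation and the model of computation. For the geometric background, see [18].

Throughout, $M$ is a Hadamard manifold of dimension $m\ge2$ with distance $d$, and $\overline B(o,R)$ is a fixed closed ball with $R>0$. Convexity in $M$ means geodesic convexity, and balls are convex. Each map $\exp_x$ is a diffeomorphism which, by the Rauch comparison theorem, does not decrease volume. Parallel transport along the geodesic from $x$ to $y$ is denoted by $P_{y,x}$. In $\mathbb R^m$ we write $x\cdot y$, $|x|$, $\operatorname{dist}$ and $\nabla$ for the Euclidean inner product, norm, distance and gradient, and $\mathbb B$ for the closed unit ball.

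For a nonempty compact convex set $X\subset M$ and a vector field $V$ on $X$, we consider the problem of finding $x\in X$ with
$$\langle V(x),\exp_x^{-1}y\rangle\ge0\quad\text{for all }y\in X.\tag{2.1}$$

**Theorem 2.1.** [13] *If $V$ is continuous, then (2.1) has a solution.*

**Proposition 2.1.** [19] *Each $p\in M$ has a unique nearest point in $X$. A point $z\in X$ is this nearest point if and only if $\langle\exp_z^{-1}p,\exp_z^{-1}y\rangle\le0$ for all $y\in X$.*

**Definition 2.1.** For $0<\theta\le1$, let $\mathcal C(X,\theta)$ be the class of continuous fields $V$ on $X$ such that $\|V\|\le1$ and, for some $x^*\in X$,
$$-\langle V(x),\exp_x^{-1}x^*\rangle\ge\theta\,d(x,x^*)\quad\text{for all }x\in X.\tag{2.2}$$
Let $\mathcal S(X,\theta)$ be the subclass of fields that extend smoothly to a neighborhood of $X$ and are strongly pseudomonotone. The latter means that, for some $\mu>0$ and all $x,y\in X$,
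$$\langle V(x),\exp_x^{-1}y\rangle\ge0\ \Longrightarrow\ \langle V(y),\exp_y^{-1}x\rangle\le-\mu d^2(x,y).$$

Since $X$ is compact and convex, each field in $\mathcal S(X,\theta)$ is Lipschitz continuous: $\|P_{y,x}V(x)-V(y)\|\le Ld(x,y)$ for some $L$. The bound $\|V\|\le1$ is a normalization. A field bounded by $G$ with conditioning modulus $\alpha$ corresponds to $\theta=\alpha/G$.

**Lemma 2.1.** *If $V\in\mathcal C(X,\theta)$, then $x^*$ is the unique solution of (2.1), and*
$$\langle V(x^*),\exp_{x^*}^{-1}y\rangle\ge\theta\,d(x^*,y)\quad\text{for all }y\in X.\tag{2.3}$$

*Proof.* Let $c$ be the unit speed geodesic from $x^*$ to $y\ne x^*$. By (2.2), $\langle V(c(t)),c'(t)\rangle\ge\theta$ for small $t>0$. Letting $t\to0$ gives (2.3), so $x^*$ is a solution. By (2.2), any other point violates (2.1) with $y=x^*$. □

Thus (2.2) is linear conditioning in the sense of [16, Definition 4.1] for a one-point solution set.

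**Definition 2.2.** A *deterministic method* knows $M$, $X$ and $\theta$. It evaluates $V$ at points of $X$, each chosen from the previous answers by an arbitrary rule, and then returns a point. It *solves* the problem if this point is $x^*$. A *randomized method* is a random choice of a deterministic one.

We denote by $N_{\mathcal C}(\theta)$ the least $N$ such that, for every nonempty compact convex $X\subset\overline B(o,R)$, some deterministic method solves all problems in $\mathcal C(X,\theta)$ with at most $N$ evaluations. The number $N_{\mathcal S}(\theta)\le N_{\mathcal C}(\theta)$ is defined in the same way from $\mathcal S(X,\theta)$.

Only evaluations are counted. We make no claim about arithmetic cost.

## 3. An upper bound for the number of evaluations

In this section we show that only finitely many points of $X$ can be solutions, and we search among them.

**Definition 3.1.** A point $z\in X$ is a *$\theta$-corner* if there is a unit vector $u\in T_zM$ such that $\langle u,\exp_z^{-1}y\rangle\ge\theta d(z,y)$ for all $y\in X$.

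By (2.3), the solution of every problem in $\mathcal C(X,\theta)$ is a $\theta$-corner. Let $\varpi_j$ be the volume of the unit ball of $\mathbb R^j$, and put
$$\Lambda=\frac{\operatorname{vol}\overline B(o,2R)}{\varpi_m(2R)^m}.$$
In Euclidean space, $\Lambda=1$ for every $R$.

**Lemma 3.1.** *A compact convex set $X\subset\overline B(o,R)$ has at most $8^m\Lambda\,\theta^{1-m}$ points that are $\theta$-corners.*

*Proof.* For a $\theta$-corner $z$ with vector $u$, let
$$E_z=\{-tu+w:\ 0\le t\le R/2,\ w\perp u,\ \|w\|\le\theta t\}\subset T_zM.$$
Every $v\in E_z$ satisfies $\|v\|\le R$ and $\langle v,\exp_z^{-1}y\rangle\le0$ for all $y\in X$. By Proposition 2.1, the sets $\exp_zE_z$ are pairwise disjoint. They lie in $\overline B(o,2R)$, and each has volume at least $\varpi_{m-1}\theta^{m-1}(R/2)^m/m$. Their number is therefore at most $m4^m(\varpi_m/\varpi_{m-1})\Lambda\theta^{1-m}$. Finally, $\varpi_m\le2\varpi_{m-1}$ and $2m\le2^m$. □

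The next lemma is the version for finite sets of Rusciano's theorem [17, Theorem 2], which concerns absolutely continuous measures. We derive it from Theorem 2.1.

**Lemma 3.2.** *For every nonempty finite set $S\subset X$ there is $x\in X$ such that*
$$\#\{z\in S:\langle v,\exp_x^{-1}z\rangle<0\}\le\frac m{m+1}\,\#S\quad\text{for all }v\in T_xM.\tag{3.1}$$

*Proof.* Let $A_x$ be the set of vectors violating the inequality in (3.1), and suppose that $A_x\neq\emptyset$ for all $x\in X$. If $v\in A_x$, then $P_{y,x}v\in A_y$ for all $y$ near $x$. A partition of unity therefore gives a continuous field $U$ on $X$ with $U(x)\in\operatorname{conv}A_x$.

Let $x$ solve (2.1) for $U$. By Carathéodory's theorem, $U(x)$ is a convex combination of vectors $v_0,\dots,v_m\in A_x$. For each $i$, fewer than $\#S/(m+1)$ points $z\in S$ satisfy $\langle v_i,\exp_x^{-1}z\rangle\ge0$. Hence some $z\in S$ satisfies none of these inequalities. Then $\langle U(x),\exp_x^{-1}z\rangle<0$, a contradiction. □

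**Algorithm 3.1.** (Centerpoint search among corners)

- **Initialization:** Let $S_0$ be the set of $\theta$-corners of $X$.
- **Iterative step:** If $S_t$ has one element, return it. Otherwise, choose $x_t$ satisfying (3.1) for $S_t$ and evaluate $V(x_t)$. If $x_t$ satisfies (2.1), return it. If not, set
$$S_{t+1}=\{z\in S_t:\langle V(x_t),\exp_{x_t}^{-1}z\rangle<0\}.$$

**Theorem 3.1.** *Let $X\subset\overline B(o,R)$ be compact and convex, and let $V\in\mathcal C(X,\theta)$. Then Algorithm 3.1 returns $x^*$ after at most*
$$\frac{(m-1)\ln(1/\theta)+m\ln8+\ln\Lambda}{\ln(1+1/m)}$$
*evaluations.*

*Proof.* We have $x^*\in S_0$, and by (2.2) the point $x^*$ is never discarded. If an $N$-th evaluation is made, then
$$2\le\#S_{N-1}\le(1+1/m)^{1-N}\#S_0.$$
Hence $(1+1/m)^N\le\#S_0$, and Lemma 3.1 gives the result. □

The modified projection method, with the step sizes of [16, Theorem 4.3], has no bound of this kind.

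**Example 3.1.** Let $X$ be the segment from $0$ to $e_1$ in $\mathbb R^m$, and let $V(x)=\frac14(3+\sin Kx_1)e_1$ with $K>0$. Then $V\in\mathcal S(X,1/2)$ and $x^*=0$. Any valid constants satisfy $\mu\le1$ and $L\ge K/4$. With step sizes below $2\mu/L^2$, the projection method started at $e_1$ thus needs more than $K^2/32$ iterations.

The next example shows that the volume term cannot be omitted. It uses the exponential growth of hyperbolic circles, as do [6, 9].

**Example 3.2.** Let $M$ be the hyperbolic plane, where $\ln\Lambda\le2R$. Let $X$ be a regular right-angled polygon with $K=2\cdot4^N$ vertices, $N\ge1$. Its circumradius satisfies $\cosh R=\cot(\pi/K)$, so $R\le\ln K$. We claim that $N$ evaluations do not suffice for a deterministic method on $\mathcal C(X,1/2)$.

Start with all vertices as candidates. At a new evaluation point $x$, discard $x$ if it is a candidate, and divide $T_xM$ into four closed right-angled sectors. One sector contains $\exp_x^{-1}z$ for at least a quarter of the remaining candidates $z$. Keep these candidates and answer with the negative of the unit bisector of that sector. A count $a$ becomes at least $(a-1)/4$, so two candidates survive $N$ evaluations.

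Let $z$ be a survivor and $u$ its inward unit bisector. The field $x\mapsto P_{x,z}u$ satisfies (2.2) with $x^*=z$ and modulus $1/\sqrt2$. If $v_t$ was the answer at $x_t$, then $x\mapsto P_{x,x_t}v_t$ satisfies the same inequality near $x_t$ with modulus $1/2$. A partition of unity combines these into a field in $\mathcal C(X,1/2)$ that has solution $z$ and agrees with all answers. The method therefore cannot distinguish the survivors.

## 4. Lower bounds: deterministic and randomized methods

In this section we construct hard problems in $\mathbb R^m$ and move them into a small ball of $M$. Hiding information in a maximum of convex functions goes back to [14], and smoothing such a maximum locally follows the idea of [8]. The additional difficulty here is that, by Lemma 2.1, every possible solution must be a $\theta$-corner of one set known to the method.

**Definition 4.1.** Fix a finite set $Z\subset\mathbb B$ and numbers $\gamma,\kappa\in(0,1]$. A pair $(F,z)$, with $F:\mathbb R^m\to\mathbb R$ convex and $z\in Z$, is *admissible* if there is a unit vector $u$ such that:

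- (A1) $u\cdot(z'-z)\ge\gamma|z'-z|$ for all $z'\in Z$;
- (A2) near $z$, the function $F$ is affine and its gradient is a positive multiple of $u$;
- (A3) if $|x|<2$ and $F$ is differentiable at $x$, then $\kappa\le|\nabla F(x)|\le1$, and the vector $v=\nabla F(x)/|\nabla F(x)|$ either equals $u$ or satisfies $v\cdot(x-z)\ge\gamma|x-z|$.

Let $\varphi_\varepsilon$ be a smooth probability density supported in $\varepsilon\mathbb B$.

**Lemma 4.1.** *For every finite family of admissible pairs there are $\varepsilon_0\in(0,1/8]$, a diffeomorphism $\Psi:\mathbb R^m\to M$ and a compact convex set $X$ with*
$$\Psi(Z)\subset X\subset\Psi(\mathbb B)\subset\overline B(o,R)$$
*for which the following holds. To each pair $(F,z)$ in the family, each $\varepsilon\in(0,\varepsilon_0]$ and each $\zeta\in\varepsilon_0\mathbb B$ there corresponds a smooth function $f$ on $M$ such that:*

(i) *on $X$, $\operatorname{Hess}f$ is positive definite and $\|\operatorname{grad}f\|\le2$;*

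(ii) *for all $x\in X$,*
$$-\langle\operatorname{grad}f(x),\exp_x^{-1}\Psi(z)\rangle\ge\frac\gamma4\max\{\|\operatorname{grad}f(x)\|,\kappa\}\,d(x,\Psi(z));$$

(iii) *$\operatorname{grad}f(\Psi(x))$ is obtained from $x$ and $\nabla(F*\varphi_\varepsilon)(x-\zeta)$ by a rule independent of $F,z,\varepsilon,\zeta$.*

*Proof.* Choose $r\in(0,1]$ so that (A2) holds on $z+2r\mathbb B$ for every pair, and put $\varepsilon_0=\gamma r/8$. Let $G=(F*\varphi_\varepsilon)(\cdot-\zeta)$ and
$$K=\{x\in\mathbb B:\ u\cdot(x-z)\ge\tfrac\gamma2|x-z|\}.$$
For $x\in K$, the vector $\nabla G(x)$ is an average of gradients $\nabla F(x')$ with $|x'-x|\le2\varepsilon_0$. The direction $v$ of each of them satisfies $v\cdot(x-z)\ge\frac\gamma2|x-z|$. This is clear if $v=u$. Otherwise $|x'-z|\ge2r$, so $|x-z|\ge r$, and (A3) gives
$$v\cdot(x-z)\ge\gamma|x-z|-4\varepsilon_0\ge\tfrac\gamma2|x-z|.$$
Averaging yields $\nabla G(x)\cdot(x-z)\ge\frac\gamma2\max\{|\nabla G(x)|,\kappa\}|x-z|$.

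Put $f_0(x)=G(x)+\eta|x|^2$, where $\eta>0$ is small and depends only on $\gamma$ and $\kappa$. Then $\nabla^2f_0\succeq2\eta I$ and $|\nabla f_0|\le3/2$ on $\mathbb B$, and
$$\nabla f_0(x)\cdot(x-z)\ge\tfrac\gamma3\max\{|\nabla f_0(x)|,\kappa\}|x-z|\quad\text{for }x\in K.\tag{4.1}$$

Identify $T_oM$ isometrically with $\mathbb R^m$. For $0<\tau\le R$, let $\Psi(x)=\exp_o(\tau x)$, and let $g_\tau$ be $\tau^{-2}$ times the pullback of the metric of $M$. The set $\mathbb B$ is a $g_\tau$-ball, so it is $g_\tau$-convex. As $\tau\to0$, the metric $g_\tau$ tends to the Euclidean metric and its Christoffel symbols tend to zero, uniformly on $\mathbb B$. By the geodesic equation, its exponential map satisfies
$$|\exp_x^{-1}y-(y-x)|\le o(1)|y-x|\quad\text{uniformly for }x,y\in\mathbb B.\tag{4.2}$$

Consider also the functions
$$h_v(x)=\tfrac\gamma4|x-z|^2-v\cdot(x-z),\qquad |v-u|\le\gamma/2.$$
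On $\mathbb B$, all the functions $f_0$ and $h_v$ have uniformly bounded gradients and uniformly positive definite Euclidean Hessians. For small $\tau$, their $g_\tau$-Hessians are therefore positive definite on $\mathbb B$.

Let $X_0\subset\mathbb B$ be the closed $g_\tau$-convex hull of $Z$. By (A1), $h_v\le0$ on $Z$, and hence on $X_0$. Thus $v\cdot(x-z)\ge0$ whenever $x\in X_0$ and $|v-u|\le\gamma/2$. This means that $X_0\subset K$, for every pair in the family.

For small $\tau$, (4.1) and (4.2) now give (i) and (ii) for $f_0$ and $X_0$ in the metric $g_\tau$. Both properties pass by scaling to $f=\tau f_0\circ\Psi^{-1}$ and $X=\Psi(X_0)$. Property (iii) holds because $\eta$ and $\tau$ are common to all the functions. □

In the rest of this section, points of $\mathbb R^m$ are written as $(y,h)\in\mathbb R^{m-1}\times\mathbb R$, and
$$\ell_s(y,h)=h-s\cdot y\qquad(s\in\mathbb R^{m-1}).$$

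### 4.1. The optimal constant for deterministic methods

We need a set for which Lemmas 3.1 and 3.2 are both nearly sharp, and for which Lemma 3.2 stays nearly sharp after each evaluation. The building block is a sequence with rapidly growing coordinates. Such sequences were used by Bukh, Matoušek and Nivasch [5], and property (a) below is in the spirit of their Lemma 2.2. Property (b) adds evenly spread normal directions.

Put $Q=[-1,1]^{m-1}$. For an integer $k\ge m+1$, put $[k]=\{1,\dots,k\}$ and $c_i=-1+(2i-1)/k$.

**Lemma 4.2.** *There are points $p_1,\dots,p_k\in\frac12\mathbb B$ such that:*

(a) *for every partition of $[k]$ into nonempty intervals $I_0,\dots,I_m$, the $m+1$ sets $\operatorname{conv}\{p_i:i\notin I_l\}$ have no common point;*

(b) *$\ell_s(p_l-p_i)>0$ whenever $l\ne i$, $s\in Q$ and $|s_1-c_i|\le1/(2k)$.*

*Proof.* We obtain (a) by induction on the dimension. In dimension one, take $p_i=i$. Suppose that $p_1,\dots,p_k\in\mathbb R^j$ satisfy (a) for partitions into $j+1$ intervals. By compactness, there is $\delta>0$ such that, for each partition, no point is within $\delta$ of all $j+1$ hulls. Let $\Delta$ be the diameter of the sequence, choose $K>\max\{1,\Delta/\delta\}$, and put $p_i'=K^i(1,p_i)$.

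Suppose that $x=t(1,x')$ lies in all the hulls of the new sequence for a partition $I_0<\dots<I_{j+1}$. The hull omitting $I_0$ gives $t\ge K^{1+\max I_0}$. Any convex combination $x=\sum\beta_ip_i'$ yields the convex combination $x'=\sum(\beta_iK^i/t)p_i$, in which $I_0$ has total weight at most $1/K$. Hence $x'\in\operatorname{conv}\{p_i:i\notin I_l\}$ for $l\ge2$, and $x'$ is within $\Delta/K<\delta$ of $\operatorname{conv}\{p_i:i\notin I_0\cup I_1\}$. This contradicts the choice of $\delta$ for the partition $I_0\cup I_1,I_2,\dots,I_{j+1}$.

In dimension $m$, the last two coordinates of $p_i$ are $a^i$ and $ia^i$ for some $a>1$. Property (a) is preserved by invertible linear maps. We may therefore arrange that $p_i$ has coordinates
$$y_1=a^i,\qquad h=\frac2k\Big(i-\frac a{a-1}\Big)a^i-a^i,$$
while $y_2,\dots,y_{m-1}$ are as small as we wish. If these small coordinates are ignored, then
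$$\ell_s(p_{l+1}-p_l)=(a^{l+1}-a^l)(c_l+1/k-s_1).$$
For $|s_1-c_i|\le1/(2k)$, this is positive when $l\ge i$ and negative when $l<i$. By compactness, (b) holds once the ignored coordinates are small enough. A final scaling puts the points in $\frac12\mathbb B$. □

We now nest copies of this sequence, using the $m-1$ slope coordinates in turn.

**Lemma 4.3.** *Let $q\ge1$ be an integer and $k=\lceil(2m+1)(1+1/m)^q\rceil$. There is $c=c(m,q)>0$ such that, for every integer $n\ge1$,*
$$N_{\mathcal S}\big(c(2k)^{-n}\big)>q(m-1)n.$$

*Proof.* Take the points of Lemma 4.2. Choose $\delta\in(0,1/2]$ so that, for each partition in (a), every point of $\mathbb R^m$ is at distance greater than $4\delta$ from one of the hulls. Put
$$J=(m-1)n,\qquad N=qJ,\qquad\Gamma=2m(2k)^n,\qquad\gamma=\frac{\delta}{3\Gamma}.$$

*Step 1: the set $Z$.* Define $Ds=(s_{m-1}/(2k),s_1,\dots,s_{m-2})$ and $\psi_i(s)=c_ie_1+Ds$. Then $\psi_i(Q)\subset Q$ and $D^{m-1}=I/(2k)$.

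For a word $\sigma\in[k]^j$ of length $|\sigma|=j\le J$, put $\psi_\sigma=\psi_{\sigma_1}\circ\dots\circ\psi_{\sigma_j}$. Thus $\psi_\sigma(s)=s_\sigma+D^js$ with $s_\sigma\in Q$. Define the linear map
$$A_\sigma(y,h)=(y',\,h+s_\sigma\cdot y'),\qquad y'=(D^{-j})^{\mathsf T}y.$$
Then
$$\ell_{\psi_\sigma(s)}\circ A_\sigma=\ell_s,\qquad\|A_\sigma\|\,\|A_\sigma^{-1}\|\le(1+\sqrt{m-1})^2(2k)^n\le\Gamma.\tag{4.3}$$
The identity follows by substitution. For the inequality, note that $A_\sigma$ is a map with singular values in $[1,(2k)^n]$ followed by a shear, and that the shear and its inverse have norm at most $1+|s_\sigma|$.

For small $\rho\in(0,1)$, define
$$z_\emptyset=0,\qquad z_{\sigma i}=z_\sigma+\rho^{|\sigma|}A_\sigma p_i,\qquad Z=\{z_w:w\in[k]^J\}.$$
If $w\in[k]^J$ begins with $\sigma i$, then
$$z_w=z_\sigma+\rho^{|\sigma|}A_\sigma(p_i+O(\rho)).\tag{4.4}$$
There are finitely many words, so we can make all these errors $O(\rho)$ at most $\delta$ in norm. In particular, $Z\subset\mathbb B$.

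Let $w,w'\in[k]^J$ begin with $\sigma i$ and $\sigma l$, where $l\ne i$. Every $s\in\psi_w(Q)$ has the form $\psi_\sigma(s')$ with $s'\in\psi_i(Q)$. By (4.3), (4.4) and Lemma 4.2(b), for small $\rho$ and all such $s$,
$$\ell_s(z_{w'}-z_w)=\rho^{|\sigma|}\ell_{s'}(p_l-p_i+O(\rho))>0.$$
Fix such a $\rho$. Distinct words of length $J$ then give distinct points.

Write $(y,h)=z_{w'}-z_w$ and $\ell=\ell_{s_w}(y,h)$. Since $\psi_w(Q)=s_w+(2k)^{-n}Q$, we have $\ell\ge(2k)^{-n}|y|$. Consequently
$$|(y,h)|\le\sqrt m\,|y|+\ell\le2\sqrt m\,(2k)^n\ell.$$
As $|(-s_w,1)|\le\sqrt m$, the unit vector $u_w$ in the direction $(-s_w,1)$ satisfies (A1) at $z_w$ with the constant $1/\Gamma\ge\gamma$.

*Step 2: the effect of one evaluation.* A *state* is a pair $(\sigma,I)$ with $|\sigma|<J$ and $\emptyset\ne I\subset[k]$. Put
$$C(\sigma,I)=\operatorname{conv}\{z_w\in Z:\ w\text{ begins with }\sigma i\text{ for some }i\in I\},\qquad r_\sigma=\frac{\delta\rho^{|\sigma|}}{\|A_\sigma^{-1}\|}.$$
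Since $A_\sigma e_m=e_m$, we have $r_\sigma\le1/2$. By (4.3) and (4.4), $\operatorname{diam}C(\sigma,I)\le2\Gamma r_\sigma/\delta$. Hence
$$r_\sigma\ge\gamma\big(r_\sigma+\operatorname{diam}C(\sigma,I)\big).\tag{4.5}$$

We claim that if $\#I\ge m+1$, then for every $x\in\mathbb R^m$ there is a nonempty $I'\subset I$ with
$$\#I'+m\ge\frac m{m+1}(\#I+m),\qquad\operatorname{dist}(x,C(\sigma,I'))>3r_\sigma.\tag{4.6}$$
To see this, partition $[k]$ into $m+1$ intervals, each containing at least one and at most $(\#I+m)/(m+1)$ elements of $I$. Write $x=z_\sigma+\rho^{|\sigma|}A_\sigma x'$. For some $l$, the point $x'$ is at distance greater than $4\delta$ from $\operatorname{conv}\{p_i:i\notin I_l\}$. By (4.4), the set $I'=I\setminus I_l$ satisfies (4.6).

*Step 3: the fields.* Let $r_*$ be the least of the numbers $r_\sigma$, and put $\nu=r_*/9$. Consider any sequence of $N$ states, with sets $C_1,\dots,C_N$ and radii $r_1,\dots,r_N$, and any $z=z_w\in Z$ lying in all the $C_t$. Define
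$$F_{N+1}(x)=u_w\cdot(x-z),\qquad F_t(x)=\max\{\operatorname{dist}(x,C_t),\ \tfrac32r_t+\nu F_{t+1}(x)\},$$
and put $F=F_1$. For $|x|<2$, backward induction gives $|F_t(x)|\le3$ and
$$r_t<\tfrac32r_t+\nu F_{t+1}(x)<2r_t.\tag{4.7}$$

We check that $(F,z)$ is admissible with $\kappa=\nu^N$. Property (A1) was proved in Step 1. By (4.7), no distance term is active near $z$, which gives (A2).

For (A3), expand $F$ as the maximum of the functions $\nu^{t-1}\operatorname{dist}(\cdot,C_t)$ and $\nu^NF_{N+1}$, each shifted by a constant. At a point $x$ where $F$ is differentiable, an active piece has the same gradient as $F$. If the $t$-th distance term is active and $|x|<2$, then $\operatorname{dist}(x,C_t)>r_t$ by (4.7). The gradient $v$ of this distance is then a unit vector, and convexity and (4.5) give
$$v\cdot(x-z)\ge\operatorname{dist}(x,C_t)\ge\gamma\big(\operatorname{dist}(x,C_t)+\operatorname{diam}C_t\big)\ge\gamma|x-z|.$$

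Apply Lemma 4.1 to the finite family of all these pairs, with $\zeta=0$ and $\varepsilon=\min\{\varepsilon_0,r_*\}$. By (ii), $\operatorname{grad}f$ does not vanish on $X\setminus\{\Psi(z)\}$. By Lemma 2.1 applied to $\frac12\operatorname{grad}f$, it does not vanish at $\Psi(z)$ either. Thus
$$V=\operatorname{grad}f/\|\operatorname{grad}f\|$$
is smooth near $X$, and it satisfies (2.2) with $x^*=\Psi(z)$ and $\theta=\gamma/4$.

By (i) and compactness, there is $\mu>0$ such that
$$\langle\operatorname{grad}f(x),\exp_x^{-1}y\rangle+\langle\operatorname{grad}f(y),\exp_y^{-1}x\rangle\le-2\mu d^2(x,y)\qquad(x,y\in X).$$
Since $\|\operatorname{grad}f\|\le2$, the field $V$ is strongly pseudomonotone with modulus $\mu$. Hence $V\in\mathcal S(X,\gamma/4)$.

*Step 4: the adversary.* Consider a deterministic method with at most $N$ evaluations. We may assume that it makes exactly $N$, and we divide them into $J$ blocks of $q$. Start from the state $(\emptyset,[k])$.

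When the method chooses its $t$-th point $\Psi(x_t)$, replace the current state $(\sigma,I)$ by a state $(\sigma,I')$ given by (4.6) for $x_t$. Record it as the $t$-th state. After each block except the last, pass from the current state $(\sigma,I)$ to $(\sigma i,[k])$ for some $i\in I$. Throughout each block,
$$\#I+m\ge(1+1/m)^{-q}(k+m)\ge2m+1,$$
so (4.6) is always available.

By (4.6) and (4.7), $F_t=\operatorname{dist}(\cdot,C_t)$ on $x_t+\varepsilon\mathbb B$. On this ball, $F$ therefore depends only on the first $t$ recorded states. By Lemma 4.1(iii), these states determine $V(\Psi(x_t))$, and we give this value as the answer.

The sets $C_t$ decrease, and $C_N$ contains at least $m+1$ points of $Z$. Each of them gives a field in $\mathcal S(X,\gamma/4)$ that agrees with all $N$ answers. These fields have different solutions, so the method fails on one of them. Since $\gamma/4=c(2k)^{-n}$ with $c=\delta/(24m)$, the lemma follows. □

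**Theorem 4.1.** *For every Hadamard manifold of dimension $m\ge2$ and every ball $\overline B(o,R)$ with $R>0$,*
$$\lim_{\theta\to0}\frac{N_{\mathcal S}(\theta)}{\ln(1/\theta)}=\lim_{\theta\to0}\frac{N_{\mathcal C}(\theta)}{\ln(1/\theta)}=\frac{m-1}{\ln(1+1/m)}.$$

*Proof.* Theorem 3.1 bounds both upper limits. For the lower limits, fix $q$ and apply Lemma 4.3 with $n=\lfloor\ln(c/\theta)/\ln(2k)\rfloor$. The classes grow as $\theta$ decreases, so
$$\liminf_{\theta\to0}\frac{N_{\mathcal S}(\theta)}{\ln(1/\theta)}\ge\frac{q(m-1)}{\ln(2k)}.$$
As $q\to\infty$, we have $\ln(2k)/q\to\ln(1+1/m)$, which proves the theorem. □

**Remark 4.1.** The hard family is finite for each $\theta$, so it has common constants $\mu$ and $L$. The lower bound remains valid when these are disclosed to the method. They depend on $\theta$, as does $X$, and we claim no lower bound for classes in which $L/\mu$ is bounded in advance.

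### 4.2. Randomized methods and strongly monotone fields

Theorem 4.1 is asymptotic, and its fields need not be monotone. We now remove both restrictions and allow randomization, at the price of a factor of order $\ln m$. The proof reduces the problem to guessing a word from its prefixes, a device used for nonsmooth convex minimization in [4].

**Theorem 4.2.** *Let $m\ge31$ and $0<\theta\le m^{-6}$. There is a compact convex set $X\subset\overline B(o,R)$ with the following property. Suppose that a randomized method makes at most $N$ evaluations. Suppose also that it succeeds with probability at least $1/2$ on each field in $\mathcal C(X,\theta)$ that is the gradient of a smooth function with positive definite Hessian on $X$. Then*
$$N>\frac{(m-1)^2}{270\ln m}\,\ln\frac1\theta.$$

*Proof.* Put
$$b=m-1,\qquad n=\Big\lfloor\frac{\ln(1/\theta)}{3\ln m}\Big\rfloor-1,\qquad J=bn.$$
The assumption on $\theta$ gives $n\ge1$ and $n\ge\ln(1/\theta)/(9\ln m)$. It is therefore enough to prove that $N>bJ/30$. Below, $\rho>0$ is sufficiently small, and constants in $O(\cdot)$ may depend on $m$ and $n$.

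*Step 1: the set $Z$.* For $j=(r-1)b+l$ with $1\le r\le n$ and $1\le l\le b$, put $\omega_j=(m-l)m^{-3r}$. Then $\sum_j\omega_j\le1/(2m)$. For a word $w\in[b]^J$ and $0\le j\le J$, define
$$s^j=\sum_{i\le j}\omega_ie_{w_i}\in\mathbb R^{m-1},\qquad H_j(y,h)=(y,\ell_{s^j}(y,h)),\qquad z^j=\sum_{i\le j}\rho^iH_{i-1}^{-1}e_{w_i}\in\mathbb R^m.$$
These objects depend only on the first $j$ letters of $w$, and $\|H_j^{\pm1}\|\le4/3$.

Let $W$ be the set of words that are concatenations of $n$ permutations of $[b]$. Put $z_w=z^J$ and $Z=\{z_w:w\in W\}\subset\mathbb B$.

Suppose that $w,w'\in W$ first differ at position $j$, in block $r$. Let $t=\sum_{i\ge j}\omega_ie_{w_i}$. Each letter occurs once in each block, so
$$t_{w_j}-t_{w_j'}\ge m^{-3r}-b\sum_{r'>r}m^{-3r'}\ge\tfrac12m^{-3n}.$$
With $s^J$ computed from $w$, we also have
$$\ell_{s^J}(z_{w'}-z_w)=\rho^j\big(t_{w_j}-t_{w_j'}+O(\rho)\big),\qquad|z_{w'}-z_w|\le2\rho^j.$$
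Hence the points $z_w$ are distinct, and the unit vector in the direction $(-s^J,1)$ satisfies (A1) at $z_w$ with $\gamma=m^{-3n}/5$.

*Step 2: the functions.* Let
$$\Phi(\xi)=\max\{\xi_1,\dots,\xi_m,\,-\xi_1-\dots-\xi_m\}.$$
This function is sublinear, with $\Phi(\pm e_i)=1$ and $|\xi_i|\le m\Phi(\xi)$. Since $H_j\xi-H_{j-1}\xi=-\omega_j\xi_{w_j}e_m$, it follows that
$$\Phi(H_j\xi)\le(1+m\omega_j)\Phi(H_{j-1}\xi).$$
Put $a_1=1$ and $a_{j+1}=a_j/(1+2m\omega_j)$. Then $1/3\le a_j\le1$. Moreover, for some $\nu\in(0,1)$ independent of $\rho$ and $w$,
$$a_{j+1}\Phi(H_j\xi)\le\nu a_j\Phi(H_{j-1}\xi)\qquad(1\le j\le J).\tag{4.8}$$

For $w\in W$ and $z=z_w$, define
$$G_j(x)=a_j\Phi\big(H_{j-1}(x-z^j)\big)-\rho^{j+1/2}\quad(1\le j\le J),\qquad G_{J+1}(x)=a_{J+1}\ell_{s^J}(x-z),$$
and let $F_w=(2\sqrt m)^{-1}\max_jG_j$. The affine pieces of every $G_j$ have gradients of norm between $1/4$ and $2\sqrt m$. For $j\le J$,
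$$G_j(z)\le-\tfrac12\rho^{j+1/2}<0=G_{J+1}(z),$$
which proves (A2).

Suppose that $G_j$, with $j\le J$, is active at a point $x$ where $F_w$ is differentiable. The last inequality and the gradient bounds force $|x-z|\ge\rho^{j+1/2}/(8\sqrt m)$. Thus $|z-z^j|=O(\sqrt\rho)\,|x-z|$. By homogeneity,
$$\nabla G_j(x)\cdot(x-z^j)=a_j\Phi\big(H_{j-1}(x-z^j)\big)\ge\tfrac14m^{-3/2}|x-z^j|.$$
Therefore
$$\nabla G_j(x)\cdot(x-z)\ge\tfrac15m^{-3/2}|x-z|\ge\gamma|\nabla G_j(x)|\,|x-z|.$$
So $(F_w,z_w)$ is admissible with $\kappa=1/(8\sqrt m)$.

*Step 3: the information in one evaluation.* Associate with $x\in\mathbb R^m$ a word $\iota(x)\in[b]^J$ as follows. Given its first $j-1$ letters, use them to form $\xi=H_{j-1}(x-z^{j-1})$. Let $\iota_j$ be the least index maximizing $\xi_i$ over $i\in[b]$.

We claim that $F_w(x)$ is determined by $x$ and the length $p$ of the longest common prefix of $w$ and $\iota(x)$. This is clear if $p=J$. Otherwise, put $j=p+1$ and
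$$\xi'=H_{j-1}(x-z^j)=\xi-\rho^je_{w_j}.$$
The functions $G_1,\dots,G_{j-1}$ depend only on the common prefix. Since $w_j\ne\iota_j$,
$$\Phi(\xi')=\max\{\xi_{\iota_j},\ \xi_m,\ \rho^j-\xi_1-\dots-\xi_m\},$$
so $G_j(x)$ is determined as well. Moreover, $\xi'_{\iota_j}-\xi'_{w_j}\ge\rho^j$, which gives $\Phi(\xi')\ge\rho^j/(m+1)$. For $j<i\le J+1$, repeated use of (4.8) now yields
$$G_i(x)\le\nu a_j\Phi(\xi')+O(\rho^{j+1})<a_j\Phi(\xi')-\rho^{j+1/2}=G_j(x)$$
for small $\rho$, uniformly in $x$. This proves the claim.

Fix $\rho$. Outside a finite union $\mathcal H$ of hyperplanes, $\iota$ is locally constant and every $F_w$ is locally affine. There, $\nabla F_w(x)$ is also determined by $x$ and $p$, and it belongs to a fixed finite set $\mathcal G$.

*Step 4: counting the outcomes.* Apply Lemma 4.1 to the pairs $(F_w,z_w)$, and put $V=\frac12\operatorname{grad}f$. These fields are of the kind required in the theorem, because
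$$\frac{\gamma\kappa}8=\frac{m^{-3n}}{320\sqrt m}\ge m^{-3n-3}\ge\theta.$$
Suppose that $N\le bJ/30$. Choose $w\in W$ and $\zeta\in\varepsilon_0\mathbb B$ independently and uniformly. By averaging, it suffices to find one $\varepsilon$ for which every deterministic method with $N$ evaluations succeeds with probability less than $1/2$.

By Lemma 4.1(iii), we may regard the answer at $\Psi(x)$ as $\nabla(F_w*\varphi_\varepsilon)(x-\zeta)$. There are at most $N(\#\mathcal G)^N$ points $x$ that a given method can choose while all previous answers lie in $\mathcal G$. Call $\zeta$ *good* if $\operatorname{dist}(x-\zeta,\mathcal H)>\varepsilon$ for all of them. For small $\varepsilon$, independent of the method, $\zeta$ is good with probability at least $3/4$.

Fix a good $\zeta$. By induction, the $t$-th answer is $\nabla F_w(x_t-\zeta)$. It is therefore determined by $x_t$ and the length $p_t$ of the longest common prefix of $w$ and $\iota(x_t-\zeta)$. Put $k_0=0$ and $k_t=\max_{i\le t}p_i$.

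The sequence $(k_t)$ determines the whole run. Indeed, the first $k_{t-1}$ letters of $w$ are determined by the earlier points and prefix lengths. If $\iota(x_t-\zeta)$ disagrees with these letters, they determine $p_t$. Otherwise $p_t=k_t$.

There are $\binom{N+J}J$ nondecreasing sequences of length $N$ in $\{0,\dots,J\}$. Since $b\ge30$, the number of possible outputs is at most
$$\binom{N+J}J\le\Big(\frac{e(N+J)}J\Big)^J\le\Big(\frac{eb}{15}\Big)^J.$$
On the other hand, there are $(b!)^n\ge(b/e)^J$ equally likely solutions. The success probability is thus at most $1/4+(e^2/15)^J<1/2$. □

**Remark 4.2.** In $\mathbb R^m$, with $m$ and $\theta$ as in Theorem 4.2, the worst-case randomized complexity for gradients of smooth strongly convex functions therefore lies between constant multiples of $m^2\ln(1/\theta)/\ln m$ and $m^2\ln(1/\theta)$. We do not know whether monotonicity or randomization actually saves the factor $\ln m$.
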